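# One-Bit Traces: Polynomial-Time Learning of Every Circuit under Every Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boolean circuits are believed to be hard to learn from input-output examples, but they become easy to learn when each training example carries a trace of the computation. Such traces are as long as the computation itself. This paper determines how short they can be made: one bit suffices. We give a polynomial-time rule that attaches one bit to each example, depending only on the target program and the input. With this bit, all circuits are PAC learnable in polynomial time under every distribution, including distributions chosen with full knowledge of the rule. For $s$-bit programs on $n$-bit inputs, a threshold of public random features gives sample complexity $\tilde O(sn^{10}/\epsilon)$. On distributions without heavy points, the coefficient of $1/\epsilon$ drops to $O(\log n)$, which is optimal even for traces of $n^{1/3}$ bits. A second rule is fully deterministic and, on such distributions, tolerates any constant corruption rate below $1/2$. As a consequence, every circuit is the union of two concepts from one efficiently learnable class.

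## 1 Introduction

Intermediate supervision can turn a computationally hard learning problem into an easy one. If one-way functions exist, circuits cannot be learned in polynomial time from labeled examples (Goldreich, Goldwasser and Micali, 1986). They can be learned when the examples also show the steps of the computation (Rivest and Sloan, 1988; Wies, Levine and Shashua, 2023; Malach, 2024; Joshi et al., 2025).

This raises the question of how much supervision is needed. Malach (2024) introduced the number of intermediate tokens as a complexity measure and proposed studying its tradeoff with the cost of learning. Charikar, Kleinberg and Pabbaraju (2026a,b) seek the smallest annotations that permit identification in the limit, where time and sample size are unbounded. To our knowledge, the answer for polynomial-time, distribution-free learning has remained open.

An example shows the difficulty. Let the target be a pseudorandom function with a secret key, and suppose a teacher may attach one bit to each input $x$. The teacher could hash $x$ to a position in the key and reveal that bit. This works on uniform inputs, but it fails on a distribution whose inputs all have the same hash. More generally, a distribution can hold any $n/2$ Boolean functions of $x\in\{0,1\}^n$ constant and still be spread over $2^{n/2}$ points. The teacher's bit must remain informative, and efficiently usable, on every such set.

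We show that this is possible. The bit records which side of a hyperplane a feature vector of $x$ lies on, and the normal of the hyperplane encodes the target program. To make these bits uninformative, a distribution must concentrate near the hyperplane. The inputs then reveal the hyperplane through their covariance. In either case, the learner obtains a short list of programs that contains the target. The shortest annotation that makes circuits efficiently learnable therefore has length exactly one, unless circuits are efficiently learnable without annotation.

**Organization.** Section 2 defines the model. Section 3 introduces the threshold annotator and proves that it can be decoded. Section 4 derives the learning guarantees, gives a deterministic annotator, and draws consequences for ordinary PAC learning. Section 5 gives lower bounds, and Section 6 discusses related work. The remaining proofs are in the appendix.

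## 2 Preliminaries: A Model of Learning from Annotated Examples

Fix $n,s\ge2$, known to the learner. A *program* $c\in\{0,1\}^s$ describes a function $f_c:\{0,1\}^n\to\{0,1\}$ that can be evaluated in time $\mathrm{poly}(n,s)$. Our upper bounds hold for every such representation, including circuits. A distribution is *$N$-spread* if no point has probability above $1/N$. We set $\operatorname{sign}(0)=1$.

**Definition 1 (Annotated PAC learning).** A *$b$-bit annotator* is a function $a:\{0,1\}^s\times\{0,1\}^n\to\{0,1\}^b$. The learner receives independent examples $(x,f_c(x),a(c,x))$ with $x\sim\mathcal D$. For every $c$ and $\mathcal D$, with probability at least $1-\delta$, it must output a circuit $h$ with
$$\Pr_{x\sim\mathcal D}[h(x)\ne f_c(x)]\le\epsilon .$$
The scheme is *efficient* if $a$ runs in time $\mathrm{poly}(n,s)$ and the learner runs in time $\mathrm{poly}(n,s,1/\epsilon,\log(1/\delta))$.

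When $b=1$, we write the annotation as $\pm1$. The annotator sees neither $\mathcal D$ nor the other examples, and no annotation is available at test time. The function $a$ is fixed first, so both $c$ and $\mathcal D$ may depend on it.

We read $(a(c,x))_x$ as a codeword of length $2^n$. The view of traces as codewords is due to Altabaa, Montasser and Lafferty (2025). We need the following property of the code.

**Definition 2 (Decodable annotator).** An annotator is *$(N,L)$-decodable* if a $\mathrm{poly}(n,s)$-time algorithm does the following. Given any set $X$ of $N$ distinct inputs and values $(z(x))_{x\in X}$, it outputs at most $L$ programs, including every $c$ with $a(c,x)=z(x)$ on $X$.

### 2.1 Interlude: Why standard codes do not suffice

| Annotation | Bits per example | Distributions covered |
|---|---|---|
| Values of all gates | circuit size | all |
| Reed–Solomon symbol | $n$ | all |
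| Hashed parity of the program | $1$ | those chosen independently of the hash |
| This paper | $1$ | all |

*Table 1: Annotations that make circuits efficiently learnable.*

With $n$ bits, one can read $c$ as a polynomial over $\mathbb F_{2^n}$ and reveal its value at $x$. Any $\lceil s/n\rceil$ inputs then determine $c$.

Unique decoding cannot be achieved with much shorter annotations. Among any $2^b+1$ programs, two have the same annotation at each input, so some pair agrees on at least $2^{n-2b}$ inputs. A list is therefore necessary.

Linear codes do not give short lists. Suppose $a(c,x)=\langle c,\psi(x)\rangle \bmod 2$, with $n$ even and $s\ge n/2$. The first $n/2$ coordinates of $\psi$ are constant on some set of $2^{n/2}$ inputs. On that set, at least $2^{n/2-1}$ programs have identical annotations.

## 3 Key Idea: A Threshold Cannot Be Hidden

The annotator has two ingredients. The first is a code $c\mapsto w_c\in\{\pm1\}^M$, where $M\ge n$. We write $u_c=w_c/\sqrt M$.

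The second is a feature map $\phi:\{0,1\}^n\to\{\pm1\}^M$. We draw a uniformly random polynomial of degree less than $N$ over $\mathbb F_{2^M}$ and let $\phi(x)$ be its value at $x$, read as a vector of signs. Any $N$ distinct inputs then have independent uniform features. The polynomial is drawn once and made public.

**Definition 3 (Threshold annotator).** Let $a(c,x)=\operatorname{sign}\langle u_c,\phi(x)\rangle$.

### 3.1 Properties of the code and the features

The first lemma says that a weakly correlated direction is enough to recover a program. It is a standard concatenation argument (cf. Guruswami and Sudan, 2000).

**Lemma 1.** For every integer $k\ge2$ there is a code of length $M=O(sk^{10}\log^2(sk))$, with $M\ge sk$, that has the following property. For every unit vector $v$, at most $2k^2$ programs satisfy $|\langle u_c,v\rangle|\ge1/k$. Encoding, and listing these programs, take time $\mathrm{poly}(s,k)$.

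The second lemma limits the effect of choosing the inputs adversarially. Each input offers only $n$ bits of freedom, which is enough to shrink the covariance in only $O(n)$ directions. For a set $X$ of $N$ inputs, define
$$\Sigma_X=\frac1N\sum_{x\in X}\phi(x)\phi(x)^\top,\qquad g_c(x)=\langle u_c,\phi(x)\rangle .$$

**Lemma 2.** There is an absolute integer constant $C\ge500$ with the following property. Let $M\ge\max(n,s)$, $k=Cn$ and $N=\lceil CM\log_2n\rceil$. With probability at least $1-2^{-M}$ over $\phi$, every set $X$ of $N$ inputs satisfies:

1. $\|\Sigma_X\|\le40n$.
2. Fewer than $k$ eigenvalues of $\Sigma_X$ are at most $1/2$.
3. For every $c$, $\ \frac1N\sum_{x\in X}g_c(x)^2\,\mathbf 1\{g_c(x)^2>16n\}\le1/8$.

Both lemmas are proved in Appendix A.

### 3.2 Decoding from an arbitrary set of inputs

We take $k=Cn$ in Lemma 1 and choose $N$ as in Lemma 2. The proof of the next result contains the main idea of the paper, so we give it here.

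**Result 1 (Decoding the threshold annotator).** With probability at least $1-2^{-M}$ over the public features, the threshold annotator is $(N,L)$-decodable with
$$N=O\big(sn^{10}\log^3(sn)\big),\qquad L=O(n^3).$$
That is, one draw of the features works for all programs and all sets of inputs.

*Proof.* Assume the conclusions of Lemma 2. Given $X$ and $z$, the decoder computes
$$v_0=\frac1N\sum_{x\in X}z(x)\phi(x).$$
It also computes an orthonormal basis of the space $V$ spanned by the eigenvectors of $\Sigma_X$ with eigenvalue at most $1/2$. It applies Lemma 1 to each basis vector, and to $v_0/\|v_0\|$ if $v_0\neq0$. By Property 2 there are at most $k$ directions, so at most $2k^3$ programs are output.

Let $c$ agree with $z$ on $X$. We show that one of these directions has correlation at least $1/k$ with $u_c$ in absolute value.

If the projection of $u_c$ onto $V$ has squared norm at least $1/2$, then some basis vector $v$ satisfies $|\langle u_c,v\rangle|\ge1/\sqrt{2k}\ge1/k$.

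Otherwise, $\frac1N\sum_{x\in X} g_c(x)^2=u_c^\top\Sigma_Xu_c\ge1/4$. Therefore
$$\langle u_c,v_0\rangle\overset{(a)}=\frac1N\sum_{x\in X}|g_c(x)|\ \ge\ \frac1{4\sqrt n}\cdot\frac1N\sum_{x\in X}g_c(x)^2\,\mathbf 1\{g_c(x)^2\le16n\}\ \overset{(b)}\ge\ \frac1{32\sqrt n}.$$
Step (a) uses $z(x)=\operatorname{sign}g_c(x)$, and step (b) uses Property 3.

For every unit vector $v$, Cauchy–Schwarz gives $\langle v,v_0\rangle\le(v^\top\Sigma_Xv)^{1/2}$. Thus $\|v_0\|\le\sqrt{40n}$ by Property 1, and
$$\langle u_c,v_0\rangle/\|v_0\|\ge 1/(203n)\ge1/k.\qquad\blacksquare$$

Exact eigenvectors are not needed. One can diagonalize a symmetric matrix within $2^{-M}$ of $\Sigma_X$ and keep the eigenvalues at most $0.45$. Weyl's inequality preserves the count. The constant $203$ becomes at most $300$, which $C\ge500$ absorbs along with the rounding errors.

## 4 Guarantees for Learning with One Bit: Upper Bounds

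The proofs for this section are in Appendix B.

### 4.1 Learning under every distribution

Until the learner has seen $N$ distinct inputs, it can memorize them. Afterwards, it only has to choose among $L$ candidates.

**Result 2 (One bit suffices).** On the event of Result 1, the threshold annotator admits polynomial-time learners with the following guarantees.

1. Under every distribution, the sample complexity is
$$O\!\left(\frac{sn^{10}\log^3(sn)+\log(1/\delta)}{\epsilon}\right).$$
2. On every sequence of inputs, with the label and annotation revealed after each prediction, the learner makes at most $N+O(\log n)$ mistakes.
3. Under every $2N$-spread distribution, $O(N+\log(1/\delta))$ annotated examples and $O(\log(n/\delta)/\epsilon)$ ordinary labeled examples suffice.

In part 3, the number of annotations does not depend on $\epsilon$, and the coefficient of $1/\epsilon$ does not depend on the size of the program.

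### 4.2 A deterministic annotator that tolerates corruption

Removing the public randomness requires stronger tools. For $s=n$, an $(N,L)$-decodable annotator is a $2^n\times2^n$ sign matrix with no constant $(L+1)\times N$ submatrix. For polynomial $N$ and $L$, this is a bipartite Ramsey graph with polylogarithmic parameter, and explicit graphs of this kind were first constructed by Li (2023). We show that a version of the underlying two-source extractor can be decoded efficiently.

**Result 3 (Deterministic annotation).** For every constant $\gamma\in(0,1/2]$, there are $N=\mathrm{poly}(n,s)$ and a one-bit annotator, computed by a uniform deterministic polynomial-time algorithm, with the following properties.

1. It is $(N,N)$-decodable. Hence it permits efficient learning under every distribution from $O((N+\log(1/\delta))/\epsilon)$ examples.
2. Suppose the examples are $(x,f_c(x),z)$, where $x$ is $N$-spread and $z\in\{\pm1\}$ has any joint law with $x$ such that
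$$\Pr[z\ne a(c,x)]\le1/2-\gamma .$$
Then an efficient learner reaches error $\epsilon$ from $\mathrm{poly}(n,s)\log(2/\delta)+O(\log(ns/\delta)/\epsilon)$ examples.

The constants and the degrees of the polynomials depend on $\gamma$. The threshold $1/2$ cannot be raised, since at that rate the annotation can be replaced by an independent coin.

### 4.3 Consequences for learning without annotations

Because the annotator is fixed before the distribution, it defines concept classes that are learnable in the ordinary sense. With $a$ from Result 3 and $\zeta\in\{\pm1\}$, let
$$f_{c,\zeta}(x)=f_c(x)\cdot\mathbf 1\{a(c,x)=\zeta\}.$$

**Result 4 (Every circuit splits into two learnable concepts).** The class $\{f_{c,\zeta}\}$ is learnable in polynomial time, without annotations, in the mistake-bound model and in the distribution-free PAC and statistical query models. Moreover,
$$f_c=f_{c,+1}\vee f_{c,-1}=f_{c,+1}\oplus f_{c,-1}.$$
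Consequently, for each of the operations OR, AND and XOR of two concepts:

1. Among polynomially evaluable classes, polynomial-time PAC learnability is closed under the operation if and only if circuits are PAC learnable in polynomial time.
2. Distribution-free statistical query learnability is not closed under the operation. This holds unconditionally.

The classes $\{x\mapsto a(c,x)\}$ and $\{(x,z)\mapsto f_{c,z}(x)\}$ are also PAC learnable in polynomial time.

Running the last two classes in sequence computes $f_c$. Thus, in the framework of Malach (2024), efficiently learnable next-token predictors compute every circuit with a single intermediate token.

## 5 Information-Theoretic Lower Bounds for Short Annotations

The bounds in this section allow the annotator and the learner unlimited computation. For a power of two $s\le2^n$, let $\mathcal T_s$ be the class of all functions of the first $\log_2s$ input bits, described by their truth tables. These functions have circuits of size $O(s)$.

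**Result 5 (Lower bounds).** Let $\epsilon\le1/8$ and $\delta\le1/4$, and let $n$ and $s$ be sufficiently large.

1. With any one-bit annotator, learning $\mathcal T_s$ under all distributions requires $\Omega(s/(\epsilon\log s))$ examples.
2. Let $n^{3/4}\le s<2n^{3/4}$. With any annotator of at most $n^{1/3}$ bits, learning $\mathcal T_s$ requires $\Omega(\log n/\epsilon)$ examples, even under $2^{n/2}$-spread distributions.

The proof is in Appendix C. Part 1 shows that the distribution-free bound in Result 2 is optimal up to a polynomial in $n$. Part 2 matches the coefficient of $1/\epsilon$ on spread distributions. Without annotation, that coefficient is of order $s$ for $\mathcal T_s$ (Ehrenfeucht et al., 1989). One bit reduces it to order $\log n$, and $n^{1/3}$ bits reduce it no further.

## 6 Discussion and Related Work

### 6.1 Scope of the results

Our annotations encode the target program and are not human-readable explanations. Models of teaching often exclude such encodings as collusion (Goldman and Mathias, 1996). The results show that some restriction of this kind, or a restriction on the learner, is needed to prove that efficient learning requires long traces.

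The annotator does need access to the program. If it could only query $f_c$, a learner with membership queries could simulate it, and learning would contradict the existence of pseudorandom functions.

### 6.2 Related work

The learners of Rivest and Sloan (1988), Wies, Levine and Shashua (2023), Malach (2024) and Joshi et al. (2025) use natural traces and simple predictors. Their traces grow with the size or running time of the target.

Peng, Saberi and Velegkas (2026) show that machine traces permit identification in the limit. Charikar, Kleinberg and Pabbaraju (2026a) reduce the trace alphabet. Their later paper (2026b) is the closest to ours in its conclusion: one bit per string suffices to identify every countable collection of infinite languages. Their collection-independent scheme uses transfinite recursion, and they prove that no Borel scheme with finitely many colors exists. Their colors depend on the language, whereas ours depend on a program for it. This allows us to bound both time and sample size.

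Placing an encoding of the target in its examples is a known device (Decatur, Goldreich and Ron, 1999). Definition 2 is a form of list decoding from erasures (Guruswami, 2003; Ben-Aroya, Doron and Ta-Shma, 2020). Here all but polylogarithmically many positions are erased adversarially, and the decoder must run in time polylogarithmic in the block length. We know of no earlier binary code with such a decoder. The signed average $v_0$ is the classical statistic of Chow (1961), which is used with random inputs in one-bit compressed sensing (Plan and Vershynin, 2013).

The architecture behind Result 3 is that of Chattopadhyay and Zuckerman (2019) and Ben-Aroya, Doron and Ta-Shma (2017), instantiated with the extractor of Li (2023). Our addition to it is the decoder.

Kearns, Li, Pitt and Valiant (1987) proved that efficient learnability is closed under OR and AND when one of the classes is learnable from examples of the appropriate single sign. Counterexamples to general closure follow from specific conjectures. For instance, a candidate weak pseudorandom function of Boneh et al. (2018) is the XOR of two learnable functions. Result 4 uses only the necessary assumption that circuits are hard to learn.

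### 6.3 Conclusion and future work

One annotation bit makes every efficiently evaluable class efficiently learnable under every distribution. Two quantitative questions remain. We have not optimized the factor $n^{10}$, and we do not know whether efficient decoding is possible from $O(s+n)$ inputs. We also do not know whether a deterministic annotator can achieve a nearly linear dependence on $s$.

## A Proofs of the Properties of the Code and the Features (Section 3.1)

All fields have characteristic two. Irreducible polynomials and roots can therefore be found in deterministic polynomial time (Shoup, 1990; Berlekamp, 1970). For a bit string $c$, let $p_c$ be the polynomial whose coefficients are the bits of $c$.

### A.1 Proof of Lemma 1

Put $\rho=1/k$. We use the following fact twice:

$(*)$ Suppose $L$ unit vectors have pairwise inner products at most $\theta^2/2$ in absolute value, and each has inner product at least $\theta$ in absolute value with a fixed unit vector. Then $L\le2/\theta^2$.

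Indeed, $L\theta^2$ is at most the norm of their Gram matrix, which is at most $1+L\theta^2/2$.

*The code.* Let $q$ be the least power of two exceeding $256s/\rho^6$. Let $q'$ be the least power of two that is at least $8\rho^{-2}\log_2q$. Read each $\alpha\in\mathbb F_q$ as a bit string and, following Alon et al. (1992), define the unit vector
$$e_\alpha(y,y')=\frac1{q'}(-1)^{\operatorname{Tr}(p_\alpha(y)\,y')},\qquad y,y'\in\mathbb F_{q'}.$$
For $\alpha\ne\beta$, we have $\langle e_\alpha,e_\beta\rangle=\Pr_y[p_\alpha(y)=p_\beta(y)]\in[0,\rho^2/8]$.

Let $u_c=q^{-1/2}(e_{p_c(j)})_{j\in\mathbb F_q}$. Its length is $M=qq'^2$, which satisfies the stated bounds. Distinct programs have $0\le\langle u_c,u_{c'}\rangle\le s/q+\rho^2/8\le\rho^2/2$, so $(*)$ gives the list size.

*The algorithm.* Split $v$ into blocks $(v_j)_{j\in\mathbb F_q}$, and let
$$L_j=\{\alpha:|\langle e_\alpha,v_j\rangle|>\rho\|v_j\|/2\}.$$
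By $(*)$, $|L_j|\le8/\rho^2$. Suppose $|\langle u_c,v\rangle|\ge\rho$, and let $A=\{j:p_c(j)\in L_j\}$. By Cauchy–Schwarz,
$$\rho\le q^{-1/2}\sum_{j\in A}\|v_j\|+\frac\rho2\,q^{-1/2}\sum_{j\notin A}\|v_j\|\le\sqrt{|A|/q}+\frac\rho2 .$$
Thus $p_c$ passes through at least $\rho^2q/4$ of the $T\le8q/\rho^2$ points $(j,\alpha)$ with $\alpha\in L_j$.

Given $T$ points of $\mathbb F_q^2$, the algorithm of Guruswami and Sudan (1999) lists, in time $\mathrm{poly}(T,q)$, all polynomials of degree at most $s$ passing through more than $\sqrt{sT}$ of them. Our choice of $q$ gives $\rho^2q/4>\sqrt{sT}$, so $p_c$ is found. We discard the candidates that fail the correlation condition. ∎

### A.2 Proof of Lemma 2

Let $g$ be the inner product of a fixed unit vector with a uniform sign vector. Then $\mathbb Ee^{\theta g}\le e^{\theta^2/2}$. Averaging over Gaussian $\theta$ gives
$$\mathbb Ee^{\lambda g^2}\le(1-2\lambda)^{-1/2},\qquad0\le\lambda<1/2.\tag{1}$$
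There are at most $2^{nN}$ sets $X$, and the features on each are independent.

*Property 1.* Take a $1/4$-net of the unit sphere with at most $9^M$ points. Then $\|\Sigma_X\|$ is at most twice the maximum of $v^\top\Sigma_Xv$ over the net. By (1) with $\lambda=1/4$, for fixed $v$ and $X$,
$$\Pr[v^\top\Sigma_Xv>20n]\le2^{N/2}e^{-5nN}.$$
Since $M\le N$, the property fails with probability at most $2^{nN}9^M2^{N/2}e^{-5nN}\le e^{-N}$.

*Property 2.* We may assume $k\le M$. Measure the distance between orthonormal $k$-frames by $\max_i\|v_i-v_i'\|$. A volume argument gives a $1/(320n)$-net consisting of at most $(960n)^{Mk}$ orthonormal frames.

Suppose Property 1 holds and Property 2 fails. Then some frame has $\sum_iv_i^\top\Sigma_Xv_i\le k/2$. Moving to the net changes each term by at most $2\cdot40n/(320n)=1/4$. Hence some frame in the net has sum at most $3k/4$.

For a fixed frame and a fixed $X$, this sum equals $\|P\xi\|^2/N$. Here $\xi$ is a uniform sign vector in $\mathbb R^{MN}$, and $P$ is an orthogonal projection of rank $kN$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives an absolute constant $c_0>0$ with
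$$\Pr[\|P\xi\|^2\le 3kN/4]\le2e^{-c_0kN}.$$
The union bound is $2\cdot2^{nN}(960n)^{Mk}e^{-c_0kN}$. For large $C$, both $nN$ and $Mk\ln(960n)$ are at most $c_0kN/4$, and the bound is at most $e^{-N}$.

*Property 3.* Fix $c$. If the property fails, there is a set $Y$ of at most $N$ inputs with $g_c(x)^2>16n$ on $Y$ and $\sum_{x\in Y}g_c(x)^2>N/8$. By (1),
$$\mathbb E\big[e^{g^2/4}\,\mathbf 1\{g^2>16n\}\big]\le e^{-2n}\,\mathbb Ee^{3g^2/8}\le2e^{-2n}\le2^{-n}.$$
A fixed $Y$ is therefore such a set with probability at most $e^{-N/32}2^{-n|Y|}$. Summing over $Y$ gives at most $e^{-N/32}(1+2^{-n})^{2^n}\le e^{1-N/32}$.

The total failure probability is at most $2e^{-N}+2^se^{1-N/32}\le2^{-M}$. ∎

## B Proofs for Section 4: Upper Bounds

### B.1 Proof of Result 2

The argument applies to any $(N,L)$-decodable annotator.

*Part 2.* The learner stores the examples on which it errs. It predicts $1$ on stored inputs and $0$ elsewhere, so each mistake supplies a new input with label $1$. After $N$ mistakes it decodes, obtaining at most $L$ programs that include the target. It then predicts by majority vote and discards the programs that err. Each further mistake at least halves the list, so there are at most $N+\log_2L$ mistakes in total.

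*Part 1.* Littlestone (1989) converts a learner with mistake bound $B$ into a PAC learner that uses $O((B+\log(1/\delta))/\epsilon)$ examples, with polynomial overhead. The conversion runs the online learner on one sample and validates its hypotheses on another. Its analysis uses only the mistake bound, so it applies to annotated examples.

*Part 3.* While fewer than $N$ distinct inputs have appeared, each draw is new with probability at least $1/2$. By Hoeffding's inequality, $4N+\lceil8\ln(2/\delta)\rceil$ draws contain $N$ distinct inputs except with probability $\delta/2$. Decode these, and return a listed program consistent with $\lceil\ln(2L/\delta)/\epsilon\rceil$ fresh labeled examples. By a union bound, a program with error above $\epsilon$ survives with probability at most $\delta/2$. ∎

### B.2 Proof of Result 3

We use three published constructions, each computable by a uniform deterministic polynomial-time algorithm. Distances between distributions are in total variation.

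**(T1) Seeded extractors** (Guruswami, Umans and Vadhan, 2009). There is an absolute integer $C_1\geq1$ such that, for all integers $m\ge\kappa\ge1$ and all $\theta\in(0,1/2]$, there is a map $\mathrm{Ext}(u,v)$ with the following properties. It takes an $m$-bit input $u$ and a seed $v$ of at most $C_1\log_2(m/\theta)$ bits, and it outputs at least $\kappa/2$ bits. If $u$ is $2^\kappa$-spread and $v$ is independent and uniform, the output is within $\theta$ of uniform. Padding the seed and truncating the output preserve this property.

**(T2) Constant-degree dispersers** (from the somewhere condensers of Barak et al., 2010, and Zuckerman, 2007). For every constant $\beta\in(0,1/2)$ there are constants $R$ and $\nu>0$ such that, for all large $\ell$, there are maps $G_1,\dots,G_R:\{0,1\}^\ell\to\{0,1\}^{\ell'}$ with $\nu\ell\le\ell'\le\ell$ and
$$|W|\ge2^{\ell/3}\ \Longrightarrow\ \Big|\bigcup_iG_i(W)\Big|\ge2^{(1-\beta)\ell'}.$$
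By repeating maps, we take $R$ to be a power of two.

**(T3) Non-malleable extractors** (Li, 2023). For every constant $\tau$ there is a constant $C_3$ such that, whenever $C_3\log_2(n/\epsilon_0)\le n-1$, there are functions $\psi_\sigma:\{0,1\}^n\to\{\pm1\}$, indexed by seeds $\sigma\in\{0,1\}^d$ with $d\le C_3\log_2(n/\epsilon_0)$, with the following property. Let $x$ be $(n/\epsilon_0)^{C_3}$-spread, let $\sigma$ be independent and uniform, and let $F_1,\dots,F_\tau$ be maps on seeds with no fixed points. Then
$$\big(\psi_\sigma(x),\ \psi_{F_1(\sigma)}(x),\dots,\psi_{F_\tau(\sigma)}(x),\ \sigma\big)$$
is within $\epsilon_0$ of the same tuple with its first entry replaced by an independent uniform sign.

In (T3), necessarily $2^d\ge1/(2\epsilon_0)$. To see this, take $x$ uniform on $2^{n-1}$ inputs where one of the functions $\psi_\sigma$ is constant.

We also need the resilience of majority under bounded independence (Viola, 2014). The following qualitative form suffices.

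**Lemma 3.** For every $\gamma>0$ there are integers $t,M_0\geq1$ such that the following holds for $M\ge M_0$. Let $\xi_1,\dots,\xi_M$ be random signs, and let $S\subseteq[M]$ have size at least $M-M^{1/3}$. Suppose $|\mathbb E\prod_{j\in I}\xi_j|\le3M^{-t}$ for all $I\subseteq S$ with $1\le|I|\le t$. Then $|\mathbb E\operatorname{sign}(\sum_j\xi_j)|<\gamma$.

*Proof.* Otherwise, for each $t$ there is a counterexample with $M\ge t$. Let $Y_t=M^{-1/2}\sum_{j\in S}\xi_j$. For fixed $p\le t$, the moment $\mathbb EY_t^p$ differs from its value for independent uniform signs by at most $3M^{p/2-t}$. By the method of moments, $Y_t$ converges in distribution to a standard normal. The signs outside $S$ change the normalized sum by at most $M^{-1/6}$. The expected sign therefore tends to zero, a contradiction. ∎

The main step is to list all programs whose annotation is biased.

**Lemma 4.** For every constant $\gamma\in(0,1/2]$, there are a deterministic polynomial-time one-bit annotator, an integer $N_0=\mathrm{poly}(n,s)$, and a deterministic polynomial-time decoder with the following properties. The decoder takes estimates of the means of polynomially many fixed, efficiently computable sign functions. It always outputs at most $N_0$ programs. If the estimates are within $1/N_0$ of the means under an $N_0$-spread distribution $\mu$, the output includes every $c$ with $|\mathbb E_\mu a(c,x)|\ge\gamma$.

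*Proof.* **Parameters.** Fix constants in the following order:

- Let $A=2C_1+3$ and $\beta=1/(4A)$.
- Take $R,\nu$ from (T2), and $t,M_0$ from Lemma 3.
- Let $\tau=tR$, and take $C_3$ from (T3).
- Let $r=\lceil4AC_3(t+4)/\nu\rceil$.

For a constant $C_0$ chosen last, let $\ell=\lceil C_0\log_2(n+s)\rceil$, and take $\ell'$ from (T2). Set
$$M=2^\ell,\quad\lambda=\lfloor\ell'/A\rfloor,\quad H=2^\lambda,\quad q=H^3,\quad\eta=M^{-t},\quad\epsilon_0=\frac{\eta}{2MRH}.$$
We choose $C_0$ large enough that (T2) applies, $M\ge\max(n,2R,M_0)$, and $H\ge\max(rs,3r\lambda,10)$. Let $N_0$ be the least integer that is at least each of $2(n/\epsilon_0)^{C_3}$, $1/\eta$ and $H^r$. All these quantities are polynomial in $n+s$.

If $C_3\log_2(n/\epsilon_0)>n-1$, then $N_0>2^n$ and there is nothing to prove. Otherwise, take $\psi$ from (T3). Its seed length satisfies
$$\log_2(MR)<d\le C_3(t+4)\ell\le r\lambda/2,$$
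where the last step uses $\lambda\ge\nu\ell/(2A)$. We write seeds as triples in $\{0,1\}^\ell\times[R]\times\{0,1\}^{d'}$, with $d'=d-\log_2(MR)$.

Apply (T1) with input length $3r\lambda$, $\kappa=r\lambda$ and $\theta=1/H$. The seed has at most $2C_1\lambda\le\ell'-3\lambda$ bits. We obtain
$$\mathrm{Ext}:\mathbb F_q^r\times\{0,1\}^{\ell'-3\lambda}\to\{0,1\}^{d'}.$$

**The annotator.** Let $E\in\mathbb F_q[Y]$ be irreducible of degree $s$. Following Parvaresh and Vardy (2005), put $p_{c,i}=p_c^{H^i}\bmod E$ and
$$\Gamma(c,j)=\big(p_{c,0}(j),\dots,p_{c,r-1}(j)\big),\qquad j\in\mathbb F_q.$$
Parse $y\in\{0,1\}^{\ell'}$ as $(j,v)$, and let $\mathrm{Samp}(c,y)=\mathrm{Ext}(\Gamma(c,j),v)$. For $w\in\{0,1\}^\ell$, define
$$\xi_w(c,x)=\prod_{i=1}^R\psi_{(w,\,i,\,\mathrm{Samp}(c,G_i(w)))}(x),\qquad a(c,x)=\operatorname{sign}\sum_w\xi_w(c,x).$$
The $MR$ seeds used for a given $c$ are distinct.

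**The decoder.** The decoder receives estimates of $\mathbb E_\mu\prod_{\sigma\in I}\psi_\sigma$ for all nonempty sets $I$ of at most $\tau$ seeds. It proceeds as follows.

1. Flag every seed that belongs to a set whose estimate exceeds $2\eta$ in absolute value. Let $T\subseteq\{0,1\}^{d'}$ consist of the third components of the flagged seeds.
2. By enumeration, compute $B=\{u\in\mathbb F_q^r:\Pr_v[\mathrm{Ext}(u,v)\in T]>2/H\}$. If $|B|\ge H^r$, output the empty list.
3. By linear algebra, find a nonzero $Q\in\mathbb F_q[Z_0,\dots,Z_{r-1}]$ that has degree less than $H$ in each variable and vanishes on $B$.
4. Output all $c$ such that $p_c$ is a root, in the field $\mathbb F_q[Y]/(E)$, of
$$Q^*(Z)=Q(Z,Z^H,\dots,Z^{H^{r-1}}).$$

Distinct monomials of $Q$ give distinct powers of $Z$. Thus $Q^*$ is nonzero and has fewer than $H^r\le N_0$ roots. Every step takes polynomial time.

**Few seeds are flagged.** This step follows Chattopadhyay and Zuckerman (2019). For each flagged $\sigma$, choose a set $I_\sigma\ni\sigma$ that caused the flag. Its true mean exceeds $\eta$ in absolute value. Let $F_1(\sigma),\dots,F_\tau(\sigma)$ list the other members of $I_\sigma$, padded with seeds different from $\sigma$. On unflagged seeds, define these maps arbitrarily without fixed points.

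Consider the statistic that equals $0$ on unflagged seeds, and otherwise equals $\prod_{\sigma'\in I_\sigma}\psi_{\sigma'}(x)$ times the sign of its true mean. It is a $[-1,1]$-valued function of the tuple in (T3). Its mean is at least $\eta$ times the fraction of flagged seeds, and it becomes zero when the first entry is replaced by a uniform sign.

The flagged fraction is therefore at most $2\epsilon_0/\eta=1/(MRH)$, so $|T|\le2^{d'}/H$. It follows that $|B|<H^r$, since otherwise the uniform distribution on $B$ would contradict (T1).

**Unlisted programs are nearly unbiased.** Suppose $c$ is not output. We argue as in Guruswami, Umans and Vadhan (2009). The polynomial $Q(p_{c,0}(Y),\dots,p_{c,r-1}(Y))$ is nonzero, because its residue modulo $E$ is $Q^*(p_c)\ne0$. Its degree is less than $rsH\le H^2$. Hence $\Gamma(c,j)\in B$ for fewer than $H^2$ values of $j$, and
$$\Pr_y[\mathrm{Samp}(c,y)\in T]\le\frac{H^2}{q}+\frac2H=\frac3H<H^{-1/2}\le2^{-\beta\ell'}.$$

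By (T2), fewer than $M^{1/3}$ indices $w$ have $\mathrm{Samp}(c,G_i(w))\in T$ for every $i$. Let $S$ be the set of remaining indices. Each $\xi_w$ with $w\in S$ uses an unflagged seed.

A product of between $1$ and $t$ distinct such variables is a product over at most $\tau$ distinct seeds, at least one of which is unflagged. Its true mean is therefore at most $3\eta$ in absolute value. Lemma 3 gives $|\mathbb E_\mu a(c,x)|<\gamma$. ∎

*Proof of Result 3.* Let $N=\lceil2N_0/\gamma\rceil$.

For part 1, the more frequent value of $z$ occurs on at least $N_0$ points of $X$. Every consistent program has a constant annotation on these points. Apply Lemma 4 to the uniform distribution on them. The learning guarantee follows from Appendix B.1.

For part 2,
$$2\gamma\le\mathbb E[z\,a(c,x)]\le\sum_{\zeta=\pm1}\Pr[z=\zeta]\cdot\big|\mathbb E[a(c,x)\mid z=\zeta]\big|.$$
For some $\zeta$ the summand is at least $\gamma$, and hence so is each of its two factors. The law of $x$ given $z=\zeta$ is then $N_0$-spread.

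By Hoeffding's inequality, $\mathrm{poly}(n,s)\log(2/\delta)$ examples estimate all the required means under this law to within $1/N_0$, except with probability $\delta/2$. Running the decoder for both values of $\zeta$ gives at most $2N_0$ programs, including $c$. We select among them using fresh examples, as in Appendix B.1. ∎

### B.3 Proof of Result 4

*Mistake-bound and PAC learning.* In its first phase, the online learner of Appendix B.1 errs only on new positive examples. The positive examples of $f_{c,\zeta}$ all have annotation $\zeta$. After $N$ mistakes, we decode once with $z\equiv1$ and once with $z\equiv-1$, and then run the halving algorithm on at most $2N$ concepts. Littlestone's conversion gives a PAC learner.

The same argument applies to $x\mapsto\mathbf 1\{a(c,x)=1\}$ and to $(x,z)\mapsto f_{c,z}(x)$. In both classes, a positive example reveals $a(c,x)$, and distinct positive examples have distinct inputs $x$.

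*Statistical queries.* Let $\theta=\epsilon/(2N_0)$. Extend input prefixes one bit at a time, keeping those whose probability, estimated to within $\theta/4$, is at least $3\theta/4$. At most $2/\theta$ prefixes survive at each length. The final set $K$ contains every input of probability at least $\theta$, and only inputs of probability at least $\theta/2$. One query of tolerance $\theta/8$ finds the label of each member.

Next, estimate $p=\Pr[f_{c,\zeta}(x)=1,\ x\notin K]$ to within $\epsilon/4$. If the estimate is at most $3\epsilon/4$, output the table on $K$ extended by zeros. Its error is $p\le\epsilon$.

Otherwise $p>\epsilon/2$. The law of $x$ conditioned on this event is $N_0$-spread, and $a(c,\cdot)$ is constant on its support. Queries of tolerance $\epsilon/(16N_0)$ give the conditional means to within $1/N_0$, so Lemma 4 lists $c$. Estimate the errors of the at most $2N_0$ resulting concepts to within $\epsilon/2$, and return the best.

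*Closure.* The OR and XOR identities are immediate from the definition. For AND, decompose the complement of the target and complement both parts. The class of complements is equally learnable.

Taking the programs to be circuits, closure under any one of the three operations makes circuits efficiently learnable. Conversely, if circuits are efficiently PAC learnable, then so is every polynomially evaluable class. Finally, parities have small circuits and cannot be learned from polynomially many statistical queries of inverse-polynomial tolerance (Kearns, 1998). This proves the unconditional statement. ∎

## C Proofs for Section 5: Lower Bounds

The first $\log_2s$ bits partition the inputs into $s$ cells, and $f_c$ equals $c_i$ on cell $i$. Fix a $b$-bit annotator and one input $x_i$ from each cell.

A *cube* of $\mathcal F\subseteq\{0,1\}^s$ consists of a set $J\subseteq[s]$ and annotations $(\alpha_i^0,\alpha_i^1)_{i\in J}$ with the following property. For every $\sigma\in\{0,1\}^J$, some $c^\sigma\in\mathcal F$ satisfies
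$$c^\sigma_i=\sigma_i\quad\text{and}\quad a(c^\sigma,x_i)=\alpha_i^{\sigma_i}\qquad\text{for all }i\in J.$$
On a cube, the annotations reveal nothing beyond the labels. We find one by a counting argument in the style of Mendelson and Vershynin (2003).

**Lemma 5.** If $d\log_2(1+s4^b)<\lfloor s/(10(b+2))\rfloor$, then $\{0,1\}^s$ has a cube with $|J|=d+1$.

*Proof.* We show by induction on $j$ that every $\mathcal F$ with $|\mathcal F|\ge2^{0.9s+j(b+2)}$ has at least $2^j$ cubes. For $j=0$, take the empty cube.

For $j\ge1$, subadditivity of entropy gives a coordinate $i$ with entropy at least $0.9$ under the uniform distribution on $\mathcal F$. Each value of $c_i$ then has frequency at least $1/4$. For each value, keep the programs with the most frequent annotation at $x_i$. This gives sets $\mathcal F_0$ and $\mathcal F_1$, each of size at least $2^{-b-2}|\mathcal F|$.

Each of these sets has at least $2^{j-1}$ cubes, none of which involves $i$, and all of them are cubes of $\mathcal F$. Every cube common to both sets also extends to a further cube that involves $i$. Hence $\mathcal F$ has at least $2^j$ cubes.

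There are at most $(1+s4^b)^d$ possible cubes with $|J|\le d$. Under the hypothesis, $\{0,1\}^s$ has more cubes than this. Some cube is therefore larger, and we restrict it to $d+1$ coordinates. ∎

*Proof of Result 5.* Suppose we have a set $J$ of size $d+1$, programs $(c^\sigma)_{\sigma\in\{0,1\}^J}$, and a nonempty subset $X_i$ of cell $i$ for each $i\in J$. Suppose that, for $x\in X_i$, the label $f_{c^\sigma}(x)$ is $\sigma_i$ and the annotation $a(c^\sigma,x)$ depends on $\sigma$ only through $\sigma_i$. We first show that learning then needs more than $d/(32\epsilon)$ examples, following Ehrenfeucht et al. (1989).

Give one set $X_{i_0}$ mass $1-8\epsilon$ and each of the others mass $8\epsilon/d$, uniformly within each set. Draw $\sigma$ uniformly. With at most $d/(32\epsilon)$ examples, each of the $d$ light sets is missed with probability at least $3/4$. When a set is missed, its label remains uniform given the sample.

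The learner's error on the light sets therefore has mean at least $3\epsilon$, and it never exceeds $8\epsilon$. It exceeds $\epsilon$ with probability at least $2/7>1/4$. The same holds for some fixed $\sigma$.

*Part 1.* Apply Lemma 5 with $b=1$ and $d=\Theta(s/\log s)$, and take $X_i=\{x_i\}$.

*Part 2.* Let $d=\lfloor\frac15\log_2n\rfloor$. The hypothesis of Lemma 5 holds for large $n$, since its left side is $O(n^{1/3}\log n)$ and its right side is $\Omega(n^{5/12})$.

For each choice of $(x_1,\dots,x_s)$, record the set $J$ and the programs $(c^\sigma)$ of one cube of size $d+1$. The number of possible records is at most
$$2^{s}\cdot2^{s2^{d+1}}\le2^{8n^{0.95}}.$$
Some record thus occurs for at least a $2^{-8n^{0.95}}$ fraction of the choices. Fix it, and let $X_i$ be the set of values taken by $x_i$ among these choices. These sets have the required property, and
$$|X_i|\ge2^{n-8n^{0.95}}/s\ge2^{n/2}$$
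for large $n$. The distribution constructed above is therefore $2^{n/2}$-spread. ∎
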